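# On the Failure of Feedback Extraction in the Moment Approach to Discounted Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment-sum-of-squares hierarchy bounds the value function of a polynomial optimal control problem from below, and a controller is commonly obtained by minimizing the Hamilton-Jacobi-Bellman residual of the optimal polynomial. We show that the cost of this controller need not converge to the optimal cost as the relaxation order $r$ grows. We solve the averaged relaxations in closed form for two families with bilinear dynamics, an invariant convex state space and a cost that is convex in the input. The constraints are described by their natural inequalities and a few products of these, and the optimal polynomial is unique.

In the first family we average over the whole state space $B^n\times[0,1]$, and the value function is of class $C^{k-1,1}$ with $k$ odd. The worst-case loss of the controller is $O(r^{-k})$ if $n\le k+2$, and it tends to the entire maximal payoff if $n\ge k+3$. In the second family we average over a proper subset $X_0$ that no optimal trajectory leaves. The polynomials can converge to the value function in $C^1(X_0)$, while from almost every point of $X_0$ the loss is positive and independent of $r$.

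## I. Introduction

We consider controller synthesis for discounted infinite horizon optimal control problems (OCPs) with polynomial data. The moment approach [2] replaces such a problem by a sequence of semidefinite programs (SDPs), whose duals search for polynomial subsolutions of the Hamilton-Jacobi-Bellman (HJB) equation. Kamoutsi, Sutter, Mohajerin Esfahani and Lygeros [1] prove that the optimal values converge under mild hypotheses. Following [3], they then maximize the average of the subsolution over a set $X_0$ of initial states and apply the input that minimizes its HJB residual. They also propose repeating this on neighborhoods of the current state. They report good numerical performance and leave the controller without a convergence guarantee.

The convergence of the values is by now well understood [4], and rates are available [5], [6]. Less is known about the controller. The lack of guarantees led Korda, Henrion and Jones [7] to a different hierarchy. Jones and Peet [8], [9] bound the loss of a controller by the $W^{1,\infty}$ error of the approximate value function, and [9] exhibits hand-picked approximations whose controllers are not asymptotically optimal. For Markov decision processes, the influence of the averaging measure on the policy was analyzed in [10]. These results do not determine the behavior of the polynomial that the SDP actually selects. To our knowledge, no example was known in which a unique optimizer gives a nonconvergent controller.

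**Contribution.** We prove that no convergence guarantee for this controller holds under the hypotheses of [1]. The constraints in our examples are described as in Assumption II.1.

- For $X_0=X$, Theorem III.1 finds the exact dimension at which the controller breaks down in a family of harvesting problems. Together with Proposition II.1, it shows that on an invariant cylinder $B^n\times[0,1]$, the order of smoothness and of value convergence that guarantees a uniformly good controller is $n+O(1)$.
- Corollary III.1 moves the failure to a fixed interior state near which the value function is a polynomial. It also applies to the iterative scheme of [1], with suitable cylindrical neighborhoods.
- For $X_0\ne X$, Theorem IV.1 gives a three-dimensional problem in which the controller has the same positive loss at every order, from almost every state of $X_0$. For $X_0=X$, this loss persists outside an exponentially small fraction of $X$, for orders up to a constant multiple of the dimension.
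- Without invariance of $X$, the closed loop can leave $X$ from almost every state at every order, even if $X_0=X$ (Corollary IV.1).

We do not decide whether the *average* loss tends to zero for every fixed problem with $X$ invariant and $X_0=X$.

Our tools are classical. Best one-sided approximation by Hermite interpolation at quadrature nodes goes back to Markov and Stieltjes; see [11]. Integral formulas for the interpolation error of $|s|^k$ were used by Bernstein [12]. The dependence on the dimension is analogous to the Pinsky phenomenon for Fourier series [13].

**Basic definitions and notations.** We write $B^n$ for the closed unit ball of $\mathbb R^n$, $\rho_n$ for the uniform probability measure on it, and $e_1$ for the first unit vector. For $\gamma\ge1$, $\nu_\gamma$ is the probability measure on $[-1,1]$ with density proportional to $(1-s^2)^{(\gamma-1)/2}$. Thus $\nu_n$ is the first marginal of $\rho_n$. Throughout, $k=2j+1$ is an odd positive integer and $s_+^k:=\max(s,0)^k$. We abbreviate sum of squares by s.o.s. Positive constants $c,C$ may depend on the problem, but not on the relaxation order or on the degrees of the approximating polynomials.

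## II. Problem Statement

Let $f,g$ be polynomials, with $f$ of degree two in $(x,u)$, and let $X\times U=\{q_1\ge0,\dots,q_N\ge0\}$ be compact. A process $(x(\cdot),u(\cdot))$ is *admissible* if $\dot x=f(x,u)$ and it stays in $X\times U$. For $\lambda>0$, the value function is
$$V(x_0):=\inf\int_0^\infty e^{-\lambda t}g(x(t),u(t))\,dt,$$
with the infimum over admissible processes starting at $x_0$. We call $X$ *invariant* if no $U$-valued control steers a point of $X$ out of $X$.

Put $A\phi:=\lambda\phi-\nabla\phi\cdot f$. For $\phi\in C^1$ and every admissible process,
$$\int_0^\infty e^{-\lambda t}g\,dt=\phi(x_0)+\int_0^\infty e^{-\lambda t}(g-A\phi)\,dt.\tag{1}$$
In particular, $A\phi\le g$ on $X\times U$ implies $\phi\le V$.

Let $\mathcal C_r$ be the cone of polynomials $\tau_0+\sum_i\tau_iq_i$, with all $\tau_i$ s.o.s. and all summands of degree at most $2r$. Let $\mu_0$ be the uniform probability measure on $X_0\subset X$. The averaged dual relaxation of order $r$ is
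$$\max\Big\{\int\phi\,d\mu_0:\ \deg\phi\le2r-1,\ \ g-A\phi\in\mathcal C_r\Big\}.\tag{2}$$
Given its solution $\phi_r$, a *closed-loop process* is a solution of $\dot x=f(x,u)$ with
$$u(t)\in\operatorname*{arg\,min}_{u\in U}\,(g-A\phi_r)(x(t),u)\quad\text{for almost all }t.\tag{3}$$
If $X$ is invariant, the *loss* $\mathcal L_r(x_0)$ is the supremum of the costs of the closed-loop processes from $x_0$, minus $V(x_0)$. Wherever we prove that the loss is positive, the closed-loop process is unique.

In our examples, $X$ is a product of balls and intervals, two of whose factors are $\{|\xi|\le R\}$ and $\{0\le y\le1\}$. We have $R=1$ except in Corollary III.1. The set $U$ is a polytope.

**Assumption II.1 (Description of the constraints).** The list $(q_i)$ contains the quadratic inequalities defining the balls, the affine inequalities defining the intervals and $U$, and a redundant ball constraint on $(x,u)$. For each facet inequality $\ell\ge0$ of $U$, it also contains $y\ell$ and $y\ell\,(R^2-|\xi|^2)$.

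This assumption is in force in Sections III and IV. Our optimality proofs use only $A\phi\le g$ and the degree bound. The solutions therefore remain the same if $\mathcal C_r$ is enlarged to the cone of all polynomials nonnegative on $X\times U$.

The examples satisfy the hypotheses of [1], with boundedness and Lipschitz continuity understood on $X\times U$. The Lipschitz constant of $f$ in $x$ is $1<\lambda$, and every state has an admissible control. There is no relaxation gap, because $U$ is convex, $f$ is affine in the input and $g$ is convex in it.

In [1], the degree bound is imposed monomial by monomial, as $\deg Ax^\alpha\le2r$. This agrees with (2) after a linear change of coordinates. Indeed, add $\varepsilon y$ to every state coordinate other than $y$, with $\varepsilon>0$ small. In each example, the quadratic part of $f\cdot\nabla$ then annihilates no nonconstant monomial, so $\deg Ax^\alpha=|\alpha|+1$ for $\alpha\ne0$. Both (2) and (3) are unaffected by this change.

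For comparison with the counterexamples, we record a sufficient condition for convergence. The last step of its proof is the argument of [8].

**Proposition II.1 (Sufficient condition).** *Let $X_0=X=B^n\times[0,1]$ be invariant. Suppose that $V$ extends to a $C^{n+6}$ function and that $\int(V-\phi_r)\,d\mu_0=o(r^{-n-5})$. Then $\sup_X\mathcal L_r\to0$.*

*Proof.* We use three known estimates, where $\pi$ and $\pi_r$ denote polynomials of degree at most $2r$.

- A $C^K$ function, $K\ge1$, has approximants $\pi_r$ on a given compact set with uniform error $O(r^{-K})$ and gradient error $O(r^{1-K})$ [14].
- On a convex body, $\|\nabla\pi\|_\infty\le Cr^2\|\pi\|_\infty$ [15].
- On $B^n$, $\|\pi\|_\infty\le Cr^{n+1}\|\pi\|_{L^1}$ [16].

Applying the third estimate to both factors of $X$ gives the exponent $n+3$. Let $\pi_r$ approximate $V$. Since $\phi_r\le V$,
$$\|\phi_r-\pi_r\|_{C^1(X)}\le Cr^{n+5}\Big(\int(V-\phi_r)\,d\mu_0+r^{-n-6}\Big)\to0 .$$
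Hence $\phi_r\to V$ in $C^1(X)$. The HJB equation $\min_u(g-AV)=0$ holds in the interior of $X$, and on $X$ by continuity. Now (1) gives $\mathcal L_r\le\lambda^{-1}\|A(V-\phi_r)\|_\infty\to0$. ∎

## III. Exact Solution of the Relaxations and the Critical Dimension

A stock $y$ is harvested at rate $u$ and sold at a price $3\sigma(\xi)^k$, where $\sigma$ is a polynomial in a constant state $\xi$:
$$\begin{gathered}\dot\xi=0,\qquad\dot y=-uy,\qquad g=-3uy\,\sigma(\xi)^k,\qquad\lambda=2,\\ X=B^n\times[0,1],\qquad U=[0,1].\end{gathered}\tag{4}$$
The set $X$ is invariant. Differentiating $e^{-2t}y(t)$ shows that, for every control,
$$\int_0^\infty e^{-2t}(2+u)y\,dt=y(0).\tag{5}$$
Since $0\le3u\le2+u$, we obtain $V=-y\,\sigma_+^k$. It is optimal to take $u\equiv1$ if $\sigma>0$ and $u\equiv0$ otherwise.

**Theorem III.1 (Critical dimension).** *Consider (4) with $\sigma(\xi)=\xi_1$ and $X_0=X$. For every $r\ge(k+3)/2$, program (2) has exactly one solution $\phi_r$, and $\int(V-\phi_r)\,d\mu_0=O(r^{-k})$. As $r\to\infty$:*

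1. *If $n\le k+2$, then $\sup_X\mathcal L_r=O(r^{-k})$.*
2. *If $n\ge k+3$, then $\sup_X\mathcal L_r\to1=\max_X|V|$. Moreover, for all large $r\equiv j\pmod2$, the closed loop from $(e_1,y)$, $y>0$, has cost $0$, whereas $V(e_1,y)=-y$.*

The condition on $r$ says only that $2r\ge\deg g$. For even $n\ge4$ we may take $k=n-3$. So the exponents $n+6$ and $n+5$ in Proposition II.1 cannot both be lowered to $n-4$.

The proof has three parts. We construct a polynomial majorant of $s_+^k$, show that it is the only optimal one, and estimate its error.

Fix $\gamma\ge1$ and an integer $m\ge j+2$. Let $p$ be the Gegenbauer polynomial of degree $m$ orthogonal for $\nu_\gamma$. It satisfies [17, Sec. 4.7]
$$(1-s^2)p''-(\gamma+1)sp'+\Lambda^2p=0,\qquad\Lambda^2:=m(m+\gamma),\tag{6}$$
and $p'$ is the orthogonal polynomial of degree $m-1$ for $\nu_{\gamma+2}$. We normalize by $p(0)^2+p'(0)^2/\Lambda^2=1$ and $p(1)>0$. Define
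$$W_m(s):=\begin{cases}p(s)^2,&m\equiv j\pmod2\quad\text{(Gauss case)},\\ (1-s^2)p'(s)^2/\Lambda^2,&\text{otherwise}\quad\text{(Lobatto case)}.\end{cases}$$
The zeros of $W_m$ are the nodes of the Gauss, respectively Lobatto, quadrature rule for $\nu_\gamma$. Both rules have positive weights and are exact up to degree $2m-1$ [18].

Write $W_m(s)=\omega(s^2)$, where $\deg\omega=m$. Note that $\omega(0)=0$ only if $j$ is odd, and this zero is then simple. Let $T$, of degree at most $m-1$, interpolate $t^{k/2}$ at the zeros of $\omega$, counted with multiplicity. Put
$$Q_m(s):=\tfrac12\big(s^k+T(s^2)\big),\qquad E_m(s):=Q_m(s)-s_+^k=\tfrac12\big(T(s^2)-|s|^k\big).$$
Then $\deg Q_m\le2m-2$, and $E_m$ vanishes at the nodes.

**Lemma III.1 (Error formula).** *For real $s\neq0$,*
$$E_m(s)=\frac{W_m(s)}{\pi}\int_0^\infty\frac{\eta^{k+1}\,d\eta}{(\eta^2+s^2)\,|W_m(i\eta)|}.\tag{7}$$
*In particular, $E_m\ge0$ on $[-1,1]$, and on all of $\mathbb R$ in the Gauss case.*

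*Proof.* Suppose first that $\omega(0)\ne0$. For $t>0$, Hermite's formula gives
$$t^{k/2}-T(t)=\frac{\omega(t)}{2\pi i}\oint\frac{\zeta^{k/2}\,d\zeta}{\omega(\zeta)(\zeta-t)},$$
along a contour in $\mathbb C\setminus(-\infty,0]$ around $t$ and the zeros of $\omega$. Since $m>k/2$, we may deform the contour onto the two sides of the negative axis. The jump of $\zeta^{k/2}$ at $\zeta=-\tau$ is $2i(-1)^j\tau^{k/2}$. Hence
$$T(t)-t^{k/2}=\frac{(-1)^j\omega(t)}{\pi}\int_0^\infty\frac{\tau^{k/2}\,d\tau}{\omega(-\tau)(\tau+t)}.$$
If $\omega(0)=0$, move this simple zero to $\varepsilon>0$ and let $\varepsilon\downarrow0$. Dominated convergence gives the same identity.

By the parity of $p$, we have $\omega(-\eta^2)=(-1)^j|W_m(i\eta)|$ in both the Gauss and the Lobatto case. The substitution $t=s^2$, $\tau=\eta^2$ yields (7). ∎

**Lemma III.2 (Unique best majorant).** *Let $m\ge j+2$, and consider one of the following situations.*

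- *(a) $\sigma(\xi)=\xi_1$, $\gamma=n$ and $m=r$.*
- *(b) $n\ge4$ is even, $\sigma(\xi)=1-2\sum_{i\le n/2+1}\xi_i^2$, $\gamma=n/2$ and $m=\lceil r/2\rceil\equiv j\pmod 2$.*

*If $\psi$ is a polynomial of degree at most $2r-1$ with $\psi\ge\sigma_+^k$ on $B^n$, then $\int\psi\,d\rho_n\ge\int Q_m(\sigma)\,d\rho_n$. Equality holds only for $\psi=Q_m(\sigma)$.*

*Proof.* In both situations $\deg Q_m(\sigma)\le2r-2$, and $\sigma$ has law $\nu_\gamma$ under $\rho_n$. Conditionally on $\sigma=s$, the vector $\xi$ is distributed as
$$\big(s,\sqrt{1-s^2}\,b\big)\ \text{ in (a)},\qquad\Big(\sqrt{\tfrac{1-s}2}\,e,\sqrt{\tfrac{1+s}2}\,b\Big)\ \text{ in (b)}.$$
Here $e$ and $b$ are independent and uniform on a unit sphere and a unit ball of the appropriate dimensions. Their odd moments vanish. So the conditional mean $\bar\psi(s)$ of $\psi$ is a polynomial in $s$, of degree at most $2r-1$ in (a) and $r-1$ in (b). Both bounds are at most $2m-1$. With nodes $s_i$ and weights $w_i$, we get
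$$\int\psi\,d\rho_n=\sum_iw_i\bar\psi(s_i)\ge\sum_iw_i(s_i)_+^k=\sum_iw_iQ_m(s_i)=\int Q_m(\sigma)\,d\rho_n.$$

Suppose that equality holds, and put $D:=\psi-Q_m(\sigma)$. The nonnegative functions $\psi-\sigma_+^k$ and $E_m(\sigma)$ vanish on each set $B^n\cap\{\sigma=s_i\}$. They are $C^1$ near these sets, because $0$ is a node only if $k\ge3$. For $|s_i|<1$, the irreducible smooth hypersurface $\{\sigma=s_i\}$ meets the interior of $B^n$, and both $D$ and $\nabla D$ vanish on the intersection. Hence $(\sigma-s_i)^2$ divides $D$.

In the Gauss case, the product of these factors has degree $2m\deg\sigma\ge2r$. Therefore $D=0$.

The Lobatto case occurs only in (a). There $D=p'(\xi_1)^2h(\xi)$ with $h$ affine. Since $D(\pm e_1)=0$, the function $h$ is a linear form in $\xi'=(\xi_2,\dots,\xi_n)$. On the unit sphere near $e_1$,
$$0\le\psi-\sigma_+^k=E_m(\xi_1)+p'(\xi_1)^2h(\xi'),\qquad E_m(\xi_1)=O(1-\xi_1)=O(|\xi'|^2).$$
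As $p'(1)\ne0$, this forces $h=0$. ∎

**Lemma III.3 (Size of the error).** *Fix $k$ and $\gamma$. For all large $m$:*

- *(a) $s^2E_m(s)\le Cm^{-k-2}(1-s^2)^{-\gamma}$ for $|s|<1$.*
- *(b) If $\gamma\le k+2$, then $s^2E_m(s)<1$ for $|s|\le1$.*
- *(c) $E_m(1-\Lambda^{-2})\ge c\,m^{\gamma-k-2}$. In the Gauss case, also $E_m(1)\ge c\,m^{\gamma-k-2}$.*

*Proof.* We first estimate $W_m$ on $[-1,1]$. Sonin's function $S:=p^2+(1-s^2)p'^2/\Lambda^2$ is even and satisfies $W_m\le S$ and $S(0)=1$. By (6), on $[0,1)$,
$$0\le S'=\frac{2\gamma s\,p'^2}{\Lambda^2}\le\frac{2\gamma s}{1-s^2}\,S .$$
Consequently
$$W_m(s)\le\min\{p(1)^2,\ (1-s^2)^{-\gamma}\}.\tag{8}$$
The monotonicity of $S$ also gives $|p|\le p(1)$. Since $p'$ and $p''$ are Gegenbauer polynomials too, $|p'|\le p'(1)$ and $|p''|\le p''(1)$. Evaluating (6) and its derivative at $1$ gives
$$p'(1)=\frac{\Lambda^2p(1)}{\gamma+1},\qquad p''(1)\le\frac{\Lambda^2p'(1)}{\gamma+3}.$$
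So $p\ge p(1)/2$ and $p'\ge p'(1)/2$ at the point $1-\Lambda^{-2}$. In both cases it follows that
$$W_m(1-\Lambda^{-2})\ge\frac{p(1)^2}{4(\gamma+1)^2}.\tag{9}$$

The polynomial $p$ is a multiple of the standard Gegenbauer polynomial $C_m^{(a)}$ with $a=\gamma/2$. By [17, Sec. 4.7],
$$C_m^{(a)}(1)=\frac{\Gamma(m+2a)}{m!\,\Gamma(2a)},\qquad|C_{2l}^{(a)}(0)|=\frac{\Gamma(l+a)}{l!\,\Gamma(a)},\qquad\big(C_m^{(a)}\big)'=2aC_{m-1}^{(a+1)}.$$
Stirling's formula and the duplication formula give, for both parities of $m$,
$$p(1)^2\sim\frac{\pi\,m^\gamma}{2^\gamma\,\Gamma\big(\frac{\gamma+1}2\big)^2}.\tag{10}$$

Next we consider the imaginary axis. By (6), for $\theta\ge0$ we have $Y(\theta):=|p(i\theta/\Lambda)|=\sum_la_l\theta^l$, where $l\le m$ has the parity of $m$, the lowest coefficient is $1$, and
$$a_{l+2}=\frac{a_l}{(l+1)(l+2)}\Big(1-\frac{l(l+\gamma)}{\Lambda^2}\Big).$$
These coefficients are nonnegative. They are bounded by, and converge to, the Taylor coefficients of $\cosh$ for even $m$ and of $\sinh$ for odd $m$.

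The quantity $|W_m(i\theta/\Lambda)|$ equals $Y(\theta)^2$ in the Gauss case and $(1+\theta^2/\Lambda^2)Y'(\theta)^2$ in the Lobatto case. It is therefore at most $2\cosh^2 1$ for $\theta\le1$. Keeping finitely many terms shows that, for large $m$, it is at least $c(\theta^2+\theta^{k+3})$ for all $\theta>0$. Along each parity it converges pointwise to $\cosh^2\theta$ or $\sinh^2\theta$. Dominated convergence gives
$$\limsup_{m\to\infty}\Lambda^{k+2}\int_0^\infty\frac{\eta^{k+1}d\eta}{|W_m(i\eta)|}\le\int_0^\infty\frac{\theta^{k+1}d\theta}{\sinh^2\theta}=2^{-k}(k+1)!\,\zeta(k+1),\tag{11}$$
where $\zeta$ is the Riemann zeta function.

Part (a) follows from (7), (8) and (11). Together with (10), the same formulas give $\max_{|s|\le1}s^2E_m(s)=O(m^{\gamma-k-2})$, which proves (b) for $\gamma<k+2$. For $\gamma=k+2$ they give
$$\limsup_{m\to\infty}\max_{|s|\le1}s^2E_m(s)\le4^{-k-1}\binom{k+1}{j+1}\zeta(k+1)\le\frac{\zeta(2)}4<1.$$
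Finally, restricting the integral in (7) to $\eta\le1/\Lambda$ shows that $E_m(s)\ge c\,m^{-k-2}W_m(s)$ for $0<|s|\le1$. Part (c) now follows from (9) and (10). ∎

*Proof of Theorem III.1.* Take $\gamma=n$ and $\phi_r:=-y\,Q_r(\xi_1)$, which has degree at most $2r-1$. Then
$$g-A\phi_r=2y(1-u)\,Q_r(\xi_1)+3yu\,\big(Q_r(\xi_1)-\xi_1^k\big).\tag{12}$$
By Lemma III.1, $Q_r(s)$ and $Q_r(s)-s^k$ are nonnegative on $[-1,1]$. By the Markov-Lukács theorem [17, Sec. 1.21], each has the form $\tau_0+(1-s^2)\tau_1$, with $\tau_0,\tau_1$ s.o.s. and both summands of degree at most $2r-2$. Since $1-\xi_1^2=(1-|\xi|^2)+\sum_{i\ge2}\xi_i^2$, Assumption II.1 gives $g-A\phi_r\in\mathcal C_r$.

Any feasible $\phi$ satisfies $\phi\le V$. So Lemma III.2(a) applies to $\psi=-\phi(\cdot,y)/y$ for each $y\in(0,1]$. Integrating over $y$ shows that $\phi_r$ is the unique solution of (2).

By Jackson's theorem, $s_+^k$ has a polynomial majorant of degree at most $2r-1$ on $[-1,1]$ with uniform error $O(r^{-k})$. Lemma III.2 then gives
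$$\int(V-\phi_r)\,d\mu_0=\frac12\int E_r\,d\nu_n=O(r^{-k}).\tag{13}$$

It remains to examine the feedback. Put $s=\xi_1$. The coefficient of $u$ in (12) is $y(Q_r(s)-3s^k)$. There is no loss if $y=0$ or $s\le0$. For $y,s>0$ this coefficient equals $y(E_r(s)-2s^k)$, and its sign is constant in time.

- If $E_r(s)<2s^k$, then $u\equiv1$ and the loss is zero.
- If $E_r(s)>2s^k$, then $u\equiv0$, the cost is zero and the loss is $ys^k$.
- If $E_r(s)=2s^k$, the loss is at most $ys^k$.

Let $n\le k+2$, let $r$ be large, and suppose that the loss is positive. Lemma III.3(b) gives $2s^{k+2}\le s^2E_r(s)<1$, so $s$ is bounded away from $1$. Lemma III.3(a) then gives $s^{k+2}\le Cr^{-k-2}$. The loss is thus at most $s^k\le Cr^{-k}$.

Let $n\ge k+3$. By Lemma III.3(c), $E_r(s)>2$ at $s=1-\Lambda^{-2}$ for large $r$. Hence $1\ge\sup_X\mathcal L_r\ge(1-\Lambda^{-2})^k\to1$. In the Gauss case the same argument applies at $s=1$. ∎

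The state $(e_1,y)$ lies on the boundary of $X$. A different price moves the failure to the interior.

**Corollary III.1 (Failure at a fixed interior state).** *Let $n\ge2k+6$ be even and let $\sigma$ be as in Lemma III.2(b). Consider (4) on $X=RB^n\times[0,1]$ with $R\ge1$. Let $X_0=B^n\times I$, where $I\subset[0,1]$ is a nondegenerate closed interval. For all large $r$ with $\lceil r/2\rceil\equiv j\pmod2$, program (2) has a unique solution, and for every $y\in(0,1]$,*
$$V(0,y)=-y,\qquad\phi_r(0,y)\le-c\,y\,r^{n/2-k-2},\qquad\mathcal L_r(0,y)=y .$$

*Proof.* Let $m=\lceil r/2\rceil$ and $\gamma=n/2$. We are in the Gauss case, so $Q_m$ and $Q_m-s^k$ are nonnegative on $\mathbb R$ and hence s.o.s. Identity (12), with $\sigma$ in place of $\xi_1$, shows that $-yQ_m(\sigma)$ is feasible. Lemma III.2(b), applied for each positive $y\in I$, shows that it is the unique solution. Finally, $\sigma(0)=1$ and $E_m(1)\ge cm^{n/2-k-2}\to\infty$, so the feedback at $(0,y)$ is $u=0$ for large $m$. ∎

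The choice $R=1$, $I=[0,1]$ gives $X_0=X$. Although $V$ is a polynomial near $(0,y)$, the values $\phi_r(0,y)$ are unbounded below. The approximation along optimal trajectories invoked in [1, Sec. IV] can therefore fail on individual trajectories.

The iterative scheme of [1] solves (2) on a neighborhood of the current state and applies (3) until the state leaves that neighborhood. Start it at $(0,y)$, with $y$ in the interior of $I$ and with the neighborhood $B^n\times I$, which is small relative to $X$ when $R$ is large and $I$ is short. At the orders in the corollary, the state never moves, no second SDP is solved, and the whole payoff is lost.

## IV. Failure from Almost Every Initial State and Illustrative Example

By Lemma III.3(a), the set of states with positive loss in Theorem III.1 has measure tending to zero. We now show that an arbitrarily small error $E_r$ can spoil the controller on almost all of $X_0$.

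Let $d\ge1$ and $M>0$. The state is $(\xi,y,z)$ and the input is $(u,a,v)$:
$$\begin{gathered}\dot\xi=0,\qquad\dot y=-uy,\qquad\dot z=(1-u)(e_1-z),\qquad\lambda=2,\\ g=-ay\,\xi^k+M\big[u(z_1-\tfrac12)^2+(z_1-v)^2\big],\\ X=B^1\times[0,1]\times B^d,\qquad U=\{0\le u\le1,\ 0\le a\le2+u,\ -1\le v\le\tfrac12\}.\end{gathered}\tag{14}$$
The set $X$ is invariant. Put $X_-:=X\cap\{z_1\le\frac12\}$. In this section, $Q_r$ and $E_r$ are formed with $\gamma=1$.

By (5), the first term of $g$ contributes at least $-y\xi_+^k$ to the cost. For any $u(\cdot)$, this bound is attained by taking $a=2+u$ if $\xi>0$ and $a=0$ otherwise. From a state in $X_-$, the bracket in $g$ vanishes for almost all times exactly when $v=z_1$, $u=0$ until $z_1=\frac12$, and $u=1$ afterwards. Hence $V=-y\xi_+^k$ on $X_-$, and optimal trajectories starting in $X_-$ stay there.

**Theorem IV.1 (Loss independent of the order).** *Consider (14) with $r\ge(k+3)/2$. Suppose that either*

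1. *$X_0=X_-$, with $d\ge1$ arbitrary, or*
2. *$X_0=X$ and $r\le d/28$.*

*Then $\phi_r=-yQ_r(\xi)$ is the unique solution of (2). From almost every state in $X_-$ there is exactly one closed-loop process, and*
$$\mathcal L_r(\xi,y,z)=\frac{M}{192\,(1-z_1)^2}\ge\frac M{768}.\tag{15}$$
*In case 1, $\phi_r\to V$ in $C^1(X_0)$ if $k\ge7$. In case 2, $\mu_0(X_-)\ge1-(3/4)^{d/2}$ and*
$$\int(V-\phi_r)\,d\mu_0\le C_kr^{-k}+\tfrac M4(3/4)^{d/2},$$
*where $C_k$ depends only on $k$.*

*Proof.* We have
$$g-A\phi_r=y(2+u-a)Q_r+ya\,(Q_r-\xi^k)+M\big[u(z_1-\tfrac12)^2+(z_1-v)^2\big].\tag{16}$$
This belongs to $\mathcal C_r$ by the argument used for (12).

Let $\phi$ be feasible, and let $\chi(z)$ be the mean of $\phi_r-\phi$ over $(\xi,y)\in B^1\times[0,1]$. It is a polynomial of degree at most $2r-1$. For $z\in B^d$ with $z_1\le\frac12$, we have $\phi(\cdot,\cdot,z)\le-y\xi_+^k$. Lemma III.2(a) with $n=1$ gives $\chi(z)\ge0$, with equality only if $\phi(\cdot,\cdot,z)=\phi_r$. This proves optimality and uniqueness in case 1.

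In case 2, take the Gauss rule for $\nu_d$ with $2r$ nodes $s_i$. These are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal, whose off-diagonal entries $b_l$, $1\le l<2r$, satisfy [18]
$$b_l^2=\frac{l(l+d-1)}{(2l+d)(2l+d-2)}\le\frac l{2l+d}<\frac1{16}.$$
Thus $|s_i|\le2\max_lb_l<\frac12$. As in Lemma III.2, $\int\chi\,d\rho_d$ is a positive combination of the means of $\chi$ over the slices $B^d\cap\{z_1=s_i\}$. It is therefore nonnegative. If it is zero, then $\phi-\phi_r$ vanishes on $2r$ parallel hyperplanes. Its degree is less than $2r$, so $\phi=\phi_r$.

We turn to the feedback. Minimizing (16) over $a$ and $v$ leaves
$$y(2+u)E_r(\xi)+Mu\,(z_1-\tfrac12)^2+M(z_1-\tfrac12)_+^2 .$$
Suppose that $y>0$, $\xi\ne0$ and $W_r(\xi)\ne0$. These conditions exclude a null set and are preserved in time. By (7), $E_r(\xi)>0$. So the minimizer in (3) is unique and has $u=0$, even at $z_1=\frac12$. The closed loop therefore runs through the hyperplane on which it should stop.

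Along the closed loop, the first term of $g$ contributes $-y\xi_+^k=V$. The variable $w=1-z_1$ equals $w_0e^{-t}$, where $w_0\in[\frac12,2]$. Hence
$$\mathcal L_r=M\int_0^\infty e^{-2t}(\tfrac12-w)_+^2\,dt=\frac M{w_0^2}\int_0^{1/2}w(\tfrac12-w)^2\,dw=\frac M{192\,w_0^2},$$
which is (15).

If $k\ge7$, then $s_+^k\in C^6$. Take approximants $\pi_r$ of this function on $[-1,1]$, as in the proof of Proposition II.1. By (13), $\|Q_r-\pi_r\|_{L^1}=O(r^{-6})$. The other two estimates quoted there give $\|Q_r-\pi_r\|_{C^1}=O(r^{-2})$. This proves the $C^1$ convergence in case 1.

Finally, the cap $B^d\cap\{z_1>\frac12\}$ lies in a ball of radius $\sqrt3/2$, so its measure is at most $(3/4)^{d/2}$. From a state over this cap, the choice $u=1$, $v=\frac12$ shows that $V\le-y\xi_+^k+M/4$. Together with (13), this proves the last assertion. ∎

In case 2 with $r=\lfloor d/28\rfloor$, the SDP has size exponential in $d$ and its value error tends to zero as $d\to\infty$. The average loss of its controller nevertheless stays bounded away from zero.

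The same computation shows that invariance cannot be removed from Proposition II.1, however smooth $V$ is.

**Corollary IV.1 (Constraint violation).** *Let $X_0=X=B^1\times[0,1]$, $U=\{0\le u\le1,\ 0\le a\le2+u\}$, $\dot\xi=0$, $\dot y=(1-u)y$, $g=-ay\xi^k$ and $\lambda=3$. Then $V=-y\xi_+^k$. For every $r\ge(k+3)/2$, program (2) has a unique solution, with value error $O(r^{-k})$, and its closed loop leaves $X$ from almost every initial state.*

*Proof.* The control $u\equiv1$ is admissible, and (5) holds for admissible processes with $e^{-3t}$ in place of $e^{-2t}$. This gives $V$. Identity (16) holds with $M=0$. As above, $\phi_r=-yQ_r(\xi)$ is the unique solution, (13) applies, and the feedback has $u=0$ whenever $yE_r(\xi)>0$. Then $y(t)=y(0)e^t$. ∎

We close with an instance of Theorem III.1 that can be checked by hand. Take $k=1$ and $r=2$. The Gauss nodes are $\pm b$ with $b=(n+2)^{-1/2}$, and
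$$V=-y\,(\xi_1)_+,\qquad\phi_2=-\frac{y\,(\xi_1+b)^2}{4b}.$$
For $y>0$, harvesting is optimal whenever $\xi_1>0$. The extracted controller harvests when $(5-\sqrt{24})\,b<\xi_1<(5+\sqrt{24})\,b$ and waits forever at larger values of $\xi_1$. For $n=398$ it therefore earns nothing from any state with $\xi_1\ge\frac12$. By Theorem III.1, a total loss at states with $\xi_1$ near $1$ occurs at every sufficiently large order if $n\ge4$, while for $n\le3$ the loss is $O(1/r)$ on all of $X$.
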